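# Learning Halfspaces with Massart Noise: Optimal Error Against the Target and a Threshold at Noise Rate 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely an efficient learner can approximate the *target* halfspace when the marginal distribution is arbitrary and the labels have Massart noise at rate $\eta<1/2$. With unbounded computation, the disagreement with the target can be made arbitrarily small. The algorithm of Diakonikolas, Gouleakis and Tzamos was known to achieve disagreement $2\eta+\epsilon$, and known lower bounds stop at $\eta$.

We show that the optimal value is $\min\{\eta/(1-\eta),\,1/2\}$. In particular, the target can be weakly learned when $\eta<1/3$ and cannot when $\eta>1/3$. The lower bound holds for majority functions on the Boolean cube, which have margin $1/d$. For Statistical Query algorithms it is unconditional, and it holds even when the marginal is known. For arbitrary algorithms it follows from the subexponential hardness of continuous LWE.

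## 1 Introduction

A halfspace is a function $f(\mathbf x)=\mathrm{sign}(\langle \mathbf v,\mathbf x\rangle-\tau)$ on $\mathbb R^d$. If every label is flipped with the same probability $\eta<1/2$, an unknown halfspace can be learned to any accuracy in polynomial time, under any marginal [BFKV97]. This paper concerns the model in which the flipping probability may vary from point to point [Slo88, MN06].

**Definition 1.1 (Massart instance).** An instance consists of a target $f$, a marginal distribution on points $\mathbf x$, and unknown noise rates $\eta(\mathbf x)\le\eta<1/2$. The label $y$ equals $-f(\mathbf x)$ with probability $\eta(\mathbf x)$, and $f(\mathbf x)$ otherwise. The *misclassification error* and the *target error* of a hypothesis $h$ are
$$\mathrm{err}(h)=\Pr[h(\mathbf x)\ne y],\qquad \mathrm{dis}(h)=\Pr[h(\mathbf x)\ne f(\mathbf x)].$$
We write $\mathrm{OPT}=\mathrm{err}(f)=\mathbf E[\eta(\mathbf x)]$.

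Target error is the usual criterion of PAC learning. It is the relevant one whenever the noise is an artifact of labeling and we want to predict the truth.

Diakonikolas, Gouleakis and Tzamos [DGT19] gave a polynomial-time algorithm with $\mathrm{err}(h)\le\eta+\epsilon$, and noted that this yields $\mathrm{dis}(h)\le2\eta+\epsilon$. The first guarantee is optimal for Statistical Query (SQ) algorithms [NT22]. For the second, the same result gives a lower bound of only $\eta$. It therefore does not exclude a constant advantage over random guessing at any fixed $\eta<1/2$. For example, it leaves the following question unanswered:

> *If each label of a halfspace is flipped with probability at most 34%, can we efficiently find a hypothesis that agrees with the halfspace on 51% of the points?*

We show that the answer is no, even though a hypothesis that agrees with almost 66% of the noisy labels is easy to find.

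### 1.1 Our Results

A *majority instance* has domain $\{\pm1\}^d$ and target $\mathrm{sign}(\sum_{i\in S}x_i)$, where the sum is nonzero on the support. After scaling to the unit ball, it has margin at least $1/d$. An SQ algorithm has *cost* $M$ if it makes at most $M$ queries, each of tolerance at least $1/M$. Let
$$\kappa=\min\Big\{\frac{\eta}{1-\eta},\ \frac12\Big\}.$$

**Theorem 1.2 (Main Result).** *Fix $0<\eta<1/2$ and $\epsilon>0$.*

1. *Halfspaces with Massart noise at rate $\eta$ can be learned to target error $\kappa+\epsilon$ in polynomial time.*
2. *Every SQ algorithm that achieves target error $\kappa-\epsilon$ on majority instances has cost $\exp(\Omega(\log^2 d/(\log\log d)^2))$. This holds for one explicit marginal that is known to the algorithm.*
3. *Unless $n$-dimensional continuous LWE (Definition 3.1) can be solved in time $2^{O(\sqrt n\log n)}$, no polynomial-time algorithm achieves target error $\kappa-\epsilon$ on majority instances.*

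Part 1 needs only a sharper reading of the guarantee of [DGT19]. The contribution is the pair of matching lower bounds.

For $\eta<1/3$, part 1 gives a constant advantage over random guessing. Above $1/3$, even an inverse-polynomial advantage is out of reach.

**Theorem 1.3 (No weak learning above 1/3).** *Fix $1/3<\eta<1/2$. There are $M=\exp(\Omega(\log^2 d/(\log\log d)^2))$ and a distribution over majority instances with a common marginal, on which every SQ algorithm of cost $M$ has expected target error at least $1/2-1/M$.*

For polynomial threshold functions (PTFs) under the Gaussian distribution, we also determine the cost of going below $\kappa$.

**Theorem 1.4.** *Fix $0<\eta<1/2$ and $\epsilon>0$. Let $k$ be sufficiently large and $m\ge k^5$. Every SQ algorithm that learns degree-$k$ PTFs under $N(0,I_m)$ with Massart noise at rate $\eta$ to target error $\kappa-\epsilon$ has cost $m^{\Omega(k^2)}$.*

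Target error $\kappa+\epsilon$ takes time $m^{O(k)}$, by running a Massart halfspace learner [DGT19, DTK23] on the monomials. Target error $\epsilon$ takes time $m^{O(k^2)}$, by polynomial regression [KOS08, Kan11]. So the exponent in Theorem 1.4 is tight, and any constant improvement on $\kappa$ costs as much as learning to any fixed accuracy, up to a polynomial.

**Discussion.** The proofs also determine the optimal target error under two finer promises. Theorem 1.2 holds for each row below, with $\kappa+O(\epsilon)$ as the upper bound in the last row.

| Promise | Optimal target error $\kappa$ |
|---|---|
| $\eta(\mathbf x)\in[0,\eta]$ | $\min\{\frac12,\ \frac{\eta}{1-\eta}\}$ |
| $\eta(\mathbf x)\in[\eta_0,\eta]$, where $0\le\eta_0<\eta$ | $\min\{\frac12,\ \frac{\eta-\eta_0}{1-\eta-\eta_0}\}$ |
| $\eta(\mathbf x)\in[0,\eta]$ and $\mathrm{OPT}\in[\zeta-\epsilon,\zeta+\epsilon]$, where $0\le\zeta<\eta$ | $\min\{\frac12,\ \eta+\zeta,\ \frac{\eta-\zeta}{1-2\eta}\}$ |

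By the second row, a constant advantage is achievable exactly when $1-2\eta_0<3(1-2\eta)$. Thus rates between 47% and 49% allow no constant advantage, while a uniform rate of 49% allows any accuracy. By the third row, the factor 2 in the bound $2\eta$ is never attained.

**Broader Context.** Theorem 1.2 says that an efficient learner with accuracy $\epsilon<1/2$ tolerates Massart noise up to rate $\epsilon/(1+\epsilon)$ and no further. This is the rate at which *malicious* noise, which may also alter the points, defeats deterministic hypotheses for information-theoretic reasons [KL93]. Massart noise has no such statistical limit below $1/2$ [Slo88, MN06]. Here the same limit arises for computational reasons.

### 1.2 Technical Overview

**Where the constant comes from.** Our targets depend on one hidden linear statistic $t$. Inside a window that holds most of the mass, the target alternates rapidly and is negative on an $\alpha$ fraction of each period. Outside the window it is positive. Such a function is a low-degree PTF, and hence a halfspace in the monomials.

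Give the positive part of the window almost no noise, and the negative part noise almost $\eta$. A learner that cannot resolve the oscillation sees the label $-1$ with probability $p\approx\alpha(1-\eta)$. To conceal the window, the label $-1$ must have probability about $p$ outside it too. There the target is positive, so $p$ is a noise rate, and we need $\alpha(1-\eta)\le\eta$.

**Known marginal.** We keep the marginal fixed and change only the noise rates. The oscillation, cut off at the ends of the window, has a low-frequency component that an SQ algorithm could detect. We show that this component is small *at every point*. It can therefore be subtracted from the label probabilities without changing the target or violating the noise bound.

**Arbitrary algorithms.** A reduction does not know $t$ and cannot adjust the noise pointwise. Instead it samples from two distributions, each supported on short intervals of $t$ whose lengths grow with $|t|$. Near the origin the two families of intervals are disjoint. Far from it, each interval of the second family lies inside one of the first and is only slightly shorter. The density ratio is then close to 1, so the constant $\kappa$ is preserved.

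### 1.3 Prior and Related Work

The algorithm of [DGT19] has been made proper [CKMY20], strongly polynomial [DTK23], and more sample-efficient under a margin [CKST24, DZ24]. All of these achieve $\mathrm{err}(h)\le\eta+\epsilon$.

The following lower bounds concern misclassification error. In the SQ model, [CKMY20] ruled out $\mathrm{OPT}+o(1)$, [DK22] proved a bound of $\Omega(\eta)$, and [NT22] proved $\eta-o(1)$. For unit weights on the Boolean cube, [DKRS22] ruled out an inverse-polylogarithmic error. Under subexponential LWE, [DKMR22] proved a bound of $\Omega(\eta)$.

The closest works are [DK22, NT22, DKMR22]. From them we take the use of a PTF that oscillates in a central window and has noisy tails. If one asks for neither a margin nor a known marginal, an SQ bound with the constant $\kappa$ can also be obtained by relabeling the two distributions of [NT22], in the manner of Section 3. To our knowledge this has not been observed. That construction has a marginal that depends on the secret, and it gives no margin guarantee.

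Our reduction borrows from [DKMR22] the ideas of randomizing the period and deleting bad periods. The nested intervals are what make the constant exact. Continuous LWE was applied to agnostic halfspaces in [Tie23]. Representing a periodic function by a polynomial on central Hamming weights goes back to [ABFR94], and was used for halfspaces in [Dan16]. The second-moment SQ argument follows [BFJ+94]. The Gaussian proof uses hidden directions [DKS17] and duality as in [DKPZ21].

### 1.4 Preliminaries

Learners must succeed with probability $2/3$. Hypotheses may be randomized, so a fair coin has target error $1/2$. We identify a hypothesis with its mean prediction $h(\mathbf x)\in[-1,1]$. If $N=\{f=-1\}$, then
$$\mathrm{dis}(h)=\mathbf E\big[(1-h)/2+h\mathbf 1_N\big].\tag{1}$$

A statistical query [Kea98] is a function $\psi(\mathbf x,y)\in[-1,1]$. The oracle may return any number within the tolerance of $\mathbf E[\psi]$, and lower bounds refer to a worst-case oracle. Asymptotic notation hides dependence on the fixed noise and accuracy parameters.

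## 2 Statistical Query Lower Bounds for Target Error

We first prove the upper bounds and identify the instances on which they are tight. We then give a criterion for hiding such instances and apply it twice.

**Relationship between the two errors.**

**Claim 2.1.** *If all noise rates lie in $[\eta_0,\eta]$ and $\mathrm{err}(h)\le\eta+\epsilon$, then*
$$\mathrm{dis}(h)\le\min\Big\{\frac{\eta-\eta_0+\epsilon}{1-\eta-\eta_0},\ \ \eta+\mathrm{OPT}+\epsilon,\ \ \frac{\eta-\mathrm{OPT}+\epsilon}{1-2\eta}\Big\}.$$

*Proof.* A prediction that agrees with $f$ differs from $y$ with probability at least $\eta_0$. One that disagrees with $f$ differs from $y$ with probability at least $1-\eta$. Hence $\mathrm{err}(h)\ge\eta_0+(1-\eta-\eta_0)\,\mathrm{dis}(h)$. The second bound is the triangle inequality. For the third, each disagreement with $f$ adds $1-2\eta(\mathbf x)\ge1-2\eta$ to the conditional error. ∎

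Running the algorithm of [DGT19], or tossing a coin when $\kappa=1/2$, now proves part 1 of Theorem 1.2 for all three promises.

A *profile* is a triple $(\alpha,\eta_+,\eta_-)$ with $\alpha\in(0,1)$ rational and $\eta_\pm\in(0,1/2)$, such that
$$p:=(1-\alpha)\eta_++\alpha(1-\eta_-)<1/2.$$
Write $\Delta=1-\eta_+-\eta_-$, so that $p=\eta_++\alpha\Delta$. Write $\alpha^*=\min\{\alpha,1-\alpha\}$. An instance *$\rho$-matches* the profile if

- all its noise rates lie in $[\min\{\eta_+,\eta_-\}-3\rho,\ \max\{\eta_-,p\}+3\rho]$, and
- its $\mathrm{OPT}$ is within $3\rho$ of $(1-\alpha)\eta_++\alpha\eta_-$.

We always take $\rho\le1/10$, and small enough that this interval lies in $(0,1/2)$.

**Claim 2.2.** *For each promise in the table and each $\epsilon>0$, there are a profile and $\rho>0$ such that $\alpha^*-3\rho>\kappa-\epsilon$ and every $\rho$-matching instance satisfies the promise.*

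*Proof.* Choose a positive rational $\alpha\in(\kappa-\epsilon,\kappa)$. Then $\alpha^*=\alpha$.

For the first two rows, with $\eta_0=0$ in the first, take $\eta_+$ slightly above $\eta_0$ and $\eta_-$ slightly below $\eta$. Then $p$ is close to $\eta_0+\alpha(1-\eta-\eta_0)<\eta$.

For the third row, start from $\eta_-=\min\{\eta,\zeta/\alpha\}$ and $\eta_+=(\zeta-\alpha\eta_-)/(1-\alpha)\in[0,\eta)$. These satisfy $(1-\alpha)\eta_++\alpha\eta_-=\zeta$ and
$$p=\max\{\alpha-\zeta,\ \zeta+\alpha(1-2\eta)\}<\eta.$$
Perturb both rates slightly so that they lie in $(0,\eta)$.

In each case the required inequalities are strict, so a sufficiently small $\rho$ works. ∎

It remains to show that target error below $\alpha^*-3\rho$ is hard to achieve on matching instances. Fix a profile and $\rho$ from now on.

**Lemma 2.3.** *Let $\mu$ be a distribution on a set $X$, and let $U$ be a finite set. For each $u\in U$, let $N_u\subseteq W_u\subseteq X$, put $w_u=\mathbf 1_{N_u}-\alpha\mathbf 1_{W_u}$, and let $g_u:X\to\mathbb R$. Suppose that:*

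- *(i) for all $u$, we have $\mu(W_u)\ge1-\rho$, $\sup|g_u-w_u|\le\rho$ and $|\mathbf E_\mu g_u|\le\rho$;*
- *(ii) for all $\psi:X\to[-1,1]$, we have $\mathbf E_{u\in U}\big(\mathbf E_\mu[\psi g_u]\big)^2\le\delta^2$.*

*Let $\mathcal D_u$ have marginal $\mu$, target $f_u=1-2\cdot\mathbf 1_{N_u}$, and $\Pr[y=-1\mid\mathbf x]=p+\Delta g_u(\mathbf x)$. Let $\mathcal D_0$ have marginal $\mu$ and $\Pr[y=-1\mid \mathbf x]=p$. Then every $\mathcal D_u$ $\rho$-matches the profile.*

*Moreover, for every SQ algorithm of cost $M$ there is a valid oracle for which the following hold when $u$ is uniform.*

- *(a) Except with probability $4\delta^2M^3$, the output on $\mathcal D_u$ equals the output on exact answers for $\mathcal D_0$.*
- *(b) Except with probability $4\delta^2M^3+\delta^2/\rho^2$, the output has target error at least $\alpha^*-3\rho$.*

*Proof.* The function $p+\Delta w_u$ equals $1-\eta_-$ on $N_u$, equals $\eta_+$ on $W_u\setminus N_u$, and equals $p$ outside $W_u$. So the noise rates on these three sets are within $\rho$ of $\eta_-$, $\eta_+$ and $p$, respectively.

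By (i), we can write
$$\mathbf 1_{N_u}=\alpha+g_u+e_u,\qquad\text{where } e_u=(w_u-g_u)-\alpha\mathbf 1_{X\setminus W_u}\ \text{ and }\ \mathbf E_\mu|e_u|\le2\rho.\tag{2}$$
Thus $|\mu(N_u)-\alpha|\le3\rho$. The value of $\mathrm{OPT}$ is within $\rho$ of
$$\eta_++(\eta_--\eta_+)\mu(N_u)+(p-\eta_+)\mu(X\setminus W_u),$$
which is within $2\rho$ of $(1-\alpha)\eta_++\alpha\eta_-$. So the instance matches the profile.

The oracle returns the expectation under $\mathcal D_0$ whenever that is a valid answer, and the true expectation otherwise. Fix the algorithm's coins. Its run on exact answers for $\mathcal D_0$ determines at most $M$ queries and a hypothesis $h$, none of which depends on $u$. For each such query,
$$\mathbf E_{\mathcal D_u}\psi-\mathbf E_{\mathcal D_0}\psi=\Delta\,\mathbf E_\mu\big[g_u(\mathbf x)\,(\psi(\mathbf x,-1)-\psi(\mathbf x,1))\big].$$
By (ii), this has mean square at most $4\delta^2$. Markov's inequality and a union bound give (a).

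By (1) and (2),
$$\mathrm{dis}(h)\ge\mathbf E_\mu\big[(1-h)/2+\alpha h\big]-|\mathbf E_\mu[hg_u]|-2\rho\ \ge\ \alpha^*-|\mathbf E_\mu[hg_u]|-2\rho.$$
By (ii), $|\mathbf E_\mu[hg_u]|\le\rho$ except with probability $\delta^2/\rho^2$. This gives (b). ∎

We will take $M=\delta^{-1/3}$ with $\delta\to0$. Both failure probabilities are then $o(1)$.

### 2.1 Warm-up: Polynomial Threshold Functions under the Gaussian

We use Freud's Markov–Bernstein inequality for the Gaussian weight.

**Fact 2.4 ([Fre77]).** *There is an absolute constant $C$ such that, for $t\sim N(0,1)$, every univariate polynomial $P$ of degree at most $K$ satisfies $\mathbf E|P'(t)|\le C\sqrt K\,\mathbf E|P(t)|$.*

*Proof of Theorem 1.4.* Let $R=\rho^{-1/2}$ and $W=[-R,R]$. By Chebyshev's inequality, $W$ has Gaussian mass at least $1-\rho$. Split $W$ into $J=\lfloor k/2\rfloor$ equal intervals, and let $N$ consist of the open initial $\alpha$ fraction of each. Then $N$ is the set where some polynomial of degree $2J\le k$ is negative.

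Let $w=\mathbf 1_N-\alpha\mathbf 1_W$. It integrates to zero over each of the $J$ intervals. So its primitive $H(t)=\int_{-\infty}^t w$ vanishes outside $W$ and satisfies $|H|\le2R/J$. Let $\varphi$ be the standard Gaussian density. For $\deg P\le K$, integration by parts and Fact 2.4 give
$$|\mathbf E[wP]|=\Big|\int_W H\,(P'-tP)\,\varphi\,dt\Big|\le\frac{2R}{J}\,(C\sqrt K+R)\,\mathbf E|P|.$$
Take $K=\lfloor ck^2\rfloor$ for a small constant $c\in(0,1)$. For large $k$, the right side is at most $\rho\,\mathbf E|P|$.

By the Hahn–Banach theorem, $P\mapsto\mathbf E[wP]$ extends to a functional on $L^1(\varphi)$ of norm at most $\rho$. This functional is represented by a function $\ell$ with $|\ell|\le\rho$. So $g=w-\ell$ is orthogonal to all polynomials of degree at most $K$, and $|g|\le2$.

Choose a set $U$ of $\lfloor m^{K/4}\rfloor$ unit vectors whose pairwise inner products are at most $m^{-1/4}$ in absolute value. Random normalized sign vectors work: each pair fails with probability at most $2e^{-\sqrt m/2}$, and $K\le m^{2/5}$.

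Define $W_{\mathbf u}$, $N_{\mathbf u}$ and $g_{\mathbf u}$ by substituting $t=\langle\mathbf u,\mathbf x\rangle$. Let $\hat g_j$ be the normalized Hermite coefficients of $g$. For distinct $\mathbf u,\mathbf v\in U$,
$$|\mathbf E[g_{\mathbf u}g_{\mathbf v}]|=\Big|\sum_{j>K}\hat g_j^2\langle\mathbf u,\mathbf v\rangle^j\Big|\le4m^{-K/4}.$$
The Gram matrix of the functions $g_{\mathbf u}$ therefore has norm at most 8. So condition (ii) of Lemma 2.3 holds with $\delta^2=8/|U|=m^{-\Omega(k^2)}$. Condition (i) holds by construction. Lemma 2.3 and Claim 2.2 complete the proof. ∎

### 2.2 Majority Functions

**Theorem 2.5.** *For all large $d$, there are $M=\exp(\Omega(\log^2d/(\log\log d)^2))$ and a family of $\rho$-matching majority instances on $\{\pm1\}^d$, with a common explicit marginal, such that the following holds. On a random instance of the family, every SQ algorithm of cost $M$ has target error at least $\alpha^*-3\rho$ with probability $1-o(1)$.*

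With Claim 2.2, this gives part 2 of Theorem 1.2. We need two lemmas. The first turns a product of affine forms that stay away from zero into a majority.

**Lemma 2.6.** *For integers $m,L\ge2$ and $k\ge1$, there is $d_0=(mL)^{O(k)}$ with the following property. For each $d\ge d_0$ there is a map $\Phi:[-1,1]^m\to\{\pm1\}^d$, computable in time $\mathrm{poly}(d)$, such that whenever $\|\mathbf v\|_\infty,|\tau_1|,\dots,|\tau_k|\le L$, some $S\subseteq[d]$ satisfies*
$$\Big(\sum_{i\in S}\Phi(\mathbf x)_i\Big)\cdot\prod_{j=1}^k(\langle\mathbf v,\mathbf x\rangle-\tau_j)>0$$
*for all $\mathbf x$ with $\min_j|\langle\mathbf v,\mathbf x\rangle-\tau_j|\ge1/L$.*

*Proof.* Let $\mathbf z=(\mathbf x,1)^{\otimes k}$ and $\mathbf c=L^{-k}\bigotimes_j(\mathbf v,-\tau_j)$. Both lie in $[-1,1]^{m'}$, where $m'=(m+1)^k$. On the points in question, $\langle\mathbf c,\mathbf z\rangle$ has the sign of the product and magnitude at least $L^{-2k}$.

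Let $B=3m'L^{2k}$. Encode each $z_i$ by a block of $B$ signs whose average $\tilde z_i$ is within $1/B$ of $z_i$. The map $\Phi$ lists $B$ copies of each block and $B$ copies of its negation. This uses $d_0=2m'B^2$ coordinates, and the rest are set to 1.

Choose integers $n_i\in[-B,B]$ with $|n_i/B-c_i|\le1/B$. Let $S$ contain $|n_i|$ copies of block $i$, negated if $n_i<0$. The sum over $S$, divided by $B^2$, equals $\sum_i(n_i/B)\tilde z_i$. This differs from $\langle\mathbf c,\mathbf z\rangle$ by at most $2m'/B<L^{-2k}$. ∎

When we apply $\Phi$ to an instance, the target is a function of $\Phi(\mathbf x)$ on the support, and the new noise rates are averages of the old ones. So $\rho$-matching is preserved. Queries and hypotheses pull back along $\Phi$, so lower bounds are preserved as well.

The second lemma is a discrete and explicit counterpart of the duality step in Section 2.1. Write $\alpha=r/q$ with integers $0<r<q$.

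**Lemma 2.7.** *Let $W$ be a set of $qJ$ consecutive integers, split into $J$ periods of length $q$. Let $N$ consist of the first $r$ integers of each period, and let $w=\mathbf 1_N-\alpha\mathbf 1_W$. Put $\hat w(\omega)=\sum_t w(t)e^{-i\omega t}$ and*
$$g(t)=\frac1{2\pi}\int_{\rho/q<|\omega|\le\pi}\hat w(\omega)e^{i\omega t}\,d\omega.$$
*Then $g$ is real, and $|g(t)-w(t)|\le\rho$ for all $t\in\mathbb Z$.*

*Proof.* The function $g$ is real because $\hat w(-\omega)=\overline{\hat w(\omega)}$.

Up to a phase, $\hat w$ is the transform of one period multiplied by $\sum_{j<J}e^{-i\omega qj}$. The values $w_0,\dots,w_{q-1}$ in one period sum to zero, so the first factor satisfies
$$\Big|\sum_{j<q}w_je^{-i\omega j}\Big|=\Big|\sum_{j<q}w_j(e^{-i\omega j}-1)\Big|\le q^2|\omega|/2.$$
For $0<|\omega|\le\pi/q$, the second factor has modulus at most $1/|\sin(q\omega/2)|\le\pi/(q|\omega|)$. Hence $|\hat w(\omega)|\le\pi q/2$ in this range, regardless of $J$. By Fourier inversion,
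$$|w(t)-g(t)|\le\frac1{2\pi}\cdot\frac{2\rho}{q}\cdot\frac{\pi q}{2}\le\rho.\qquad∎$$

*Proof of Theorem 2.5.* Let $X=U=\mathbb Z_3^n$, and let $\mu$ be uniform. Let $t(\mathbf z)$ be the number of zero coordinates of $\mathbf z$. Then $t(\mathbf x-\mathbf u)$ counts the positions where $\mathbf x$ agrees with the hidden word $\mathbf u$. It has distribution $\mathrm{Bin}(n,1/3)$.

Take $J=\lceil\sqrt{n/\rho}\,\rceil+1$ in Lemma 2.7, and place $W$ so that it contains every integer within $\sqrt{n/\rho}$ of $n/3$. Define $W_{\mathbf u}$, $N_{\mathbf u}$ and $g_{\mathbf u}$ by substituting $t(\mathbf x-\mathbf u)$. Chebyshev's inequality gives $\mu(W_{\mathbf u})\ge1-\rho$.

We bound the Fourier coefficients of $G(\mathbf z)=g(t(\mathbf z))$ on $\mathbb Z_3^n$. The function $e^{i\omega t(\mathbf z)}$ is a product over coordinates. Each factor has Fourier coefficient $(e^{i\omega}+2)/3$ at the trivial character and $(e^{i\omega}-1)/3$ at the other two. For $\rho/q<|\omega|\le\pi$, these have modulus at most
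$$\lambda:=\max\{2/3,\ |e^{i\rho/q}+2|/3\}<1.$$
Since $|\hat w|\le qJ$, every Fourier coefficient of $G$ has modulus at most
$$\delta:=qJ\lambda^n=2^{-\Omega(n)}.$$
In particular, $|\mathbf E_\mu g_{\mathbf u}|\le\delta\le\rho$ for large $n$, so condition (i) of Lemma 2.3 holds. Condition (ii) follows from Parseval's identity:
$$\mathbf E_{\mathbf u}\big(\mathbf E_{\mathbf x}[\psi(\mathbf x)G(\mathbf x-\mathbf u)]\big)^2=\sum_\chi|\hat\psi(\chi)|^2|\hat G(\chi)|^2\le\delta^2.$$
Lemma 2.3 now gives the claimed target error for cost $M=\delta^{-1/3}=2^{\Omega(n)}$.

It remains to pass to majorities. The statistic $t(\mathbf x-\mathbf u)$ is the inner product of the one-hot encodings of $\mathbf x$ and $\mathbf u$ in $\{0,1\}^{3n}$. The set $N$ is a union of $J$ integer intervals $[a_j,b_j]$. An integer $t$ lies in $N$ exactly when
$$\prod_j(t-a_j+\tfrac12)(t-b_j-\tfrac12)<0,$$
and each factor has magnitude at least $1/2$. Apply Lemma 2.6 with $m=3n$, $k=2J$ and $L=2n$. This gives $d_0=n^{O(\sqrt n)}$, so for a given $d$ we may take $n=\Theta((\log d/\log\log d)^2)$. The marginal is the image of $\mu$ under $\Phi$, which does not depend on $\mathbf u$. ∎

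*Proof of Theorem 1.3.* Since $\eta>1/3$, there is a rational $\alpha$ with $1/2<\alpha<\eta/(1-\eta)$. Take $\eta_+$ slightly above 0 and $\eta_-$ slightly below $\eta$, so that $p<\eta$. Take $\rho$ small enough that matching instances have noise at most $\eta$ and $\alpha-3\rho>1/2$.

Use the family of Theorem 2.5. By (2), the mass $\alpha'=\mu(N_{\mathbf u})$ exceeds $1/2$. By translation invariance, $\alpha'$ does not depend on $\mathbf u$, and $\Pr_{\mathbf u}[f_{\mathbf u}(\mathbf x)=-1]=\alpha'$ for every $\mathbf x$.

The distribution $\mathcal D_0$ is itself a Massart instance, with constant target $+1$ and noise rate $p$. It is a majority instance under the same map $\Phi$: take $\mathbf v=0$ and all $\tau_j=-1$ in Lemma 2.6.

Choose a uniformly random $\mathcal D_{\mathbf u}$ with probability $1/(2\alpha')$, and $\mathcal D_0$ otherwise. At every point the target is now an unbiased sign. So a hypothesis that is independent of the instance has expected target error exactly $1/2$. By Lemma 2.3(a), the algorithm's output coincides with such a hypothesis except with probability $4\delta^2M^3=4\delta\le1/M$. ∎

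## 3 Lower Bound Against All Efficient Algorithms

We now prove part 3 of Theorem 1.2. Let $\Gamma(\mathbf x)=e^{-\pi\|\mathbf x\|_2^2}$, which is a probability density on $\mathbb R^n$. Let $\beta=n^{-4}$.

**Definition 3.1 (Continuous LWE [BRST21]).** The input is a stream of independent pairs $(\mathbf x,z)$ with $\mathbf x\sim\Gamma$. The task is to distinguish the following two cases with constant advantage.

- *Null:* $z$ is uniform on $\mathbb R/\mathbb Z$ and independent of $\mathbf x$.
- *Planted:* $z=t(\mathbf x)+e \bmod 1$, where $t(\mathbf x)=2\sqrt n\,\langle\mathbf u,\mathbf x\rangle$ for a hidden uniformly random unit vector $\mathbf u$, and the independent noise $e$ has density $\beta^{-1}\exp(-\pi e^2/\beta^2)$.

For these parameters, [BRST21] gives a quantum reduction from worst-case lattice problems with polynomial approximation factors. The best known algorithms for those problems take exponential time. As is customary, we describe our reduction in real arithmetic.

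**Theorem 3.2.** *Fix a profile and $\rho$. Suppose that a learner achieves target error at most $\alpha^*-3\rho$ on all $\rho$-matching majority instances, and that both the learner and its hypothesis run in time $T(d)$. There is $d=n^{O(\sqrt n)}$ such that, if $T(d)=2^{o(n)}$, then continuous LWE can be solved in time $\mathrm{poly}(d)\cdot T(d)$.*

### 3.1 Two Distributions with Nested Supports

For a set $\Sigma$ of scales and an offset $c$, the procedure $\mathrm{Sample}(\Sigma,c)$ works as follows.

1. Draw $s$ uniformly from $\Sigma$.
2. Read pairs $(\mathbf x,z)$ until $z-c\in[-\beta,\beta]\bmod1$.
3. Output $\mathbf x/(1+s)$.

For a sufficiently large constant $C_\rho$, set
$$a=n^{-2},\quad J_0=\lceil C_\rho\sqrt n\,\rceil,\quad J_1=\lceil56J_0/\rho\rceil,\quad\xi=7aJ_0,\quad\theta=\frac{\rho a}{16J_1},\quad\sigma=2\sqrt n\,\beta.$$
Here $\sigma=\Theta(n^{-7/2})$, $\theta=\Theta(n^{-5/2})$ and $\xi=\Theta(n^{-3/2})$. So $8\sigma\le\theta\le\xi/2$ for large $n$.

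For $j\in\mathbb Z$, let $I_j=\{j/(1+s):|s|\le a\}$, and let $r_j$ be its right endpoint.

Let $\Sigma_+=[-a,a]$. To form $\Sigma_-$, start from $[-(1-\rho)a,(1-\rho)a]$. Delete every $s$ such that, for some $0<|j|\le J_1$, the point $(j+\xi)/(1+s)$ is at distance less than $\theta$ from an endpoint of $I_j$. For $j\ne0$, this point moves at speed at least $1/2$ as $s$ varies. So each of the $4J_1$ endpoints removes length at most $4\theta$, and
$$|\Sigma_-|\ge2a(1-\rho)-16J_1\theta\ge2a(1-2\rho).\tag{3}$$

We use $\mathrm{Sample}(\Sigma_+,0)$ and $\mathrm{Sample}(\Sigma_-,\xi)$. By Poisson summation, $t(\mathbf x)\bmod1$ has density $1\pm2^{-\Omega(n)}$. So in both cases of Definition 3.1, a pair is accepted with probability $2\beta(1\pm2^{-\Omega(n)})$.

Now consider the planted case with $\mathbf u$ fixed. Condition the noise on $|e|\le\sqrt n\beta$, and condition the output on having norm at most $\sqrt n$. This changes each output distribution by $2^{-\Omega(n)}$ in total variation. Call the resulting densities $\nu_+$ and $\nu_-$. Define
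$$f(\mathbf x)=\mathrm{sign}\prod_{|j|\le J_1}\big(t(\mathbf x)-r_j-\theta/2\big)\big(t(\mathbf x)-j-1/2\big).\tag{4}$$
Thus $f=-1$ exactly when $t(\mathbf x)\in(r_j+\theta/2,\ j+1/2)$ for some $|j|\le J_1$.

**Lemma 3.3.** *For large $n$, the following hold.*

- *(a) On the supports of $\nu_+$ and $\nu_-$, every factor in (4) has magnitude at least $\theta/4$.*
- *(b) $f=+1$ on the support of $\nu_+$, and $\Pr_{\nu_-}[f=+1]\le\rho$.*
- *(c) $\nu_-(\mathbf x)\le(1+3\rho)\,\nu_+(\mathbf x)$ wherever $f(\mathbf x)=+1$.*

*Proof.* **Densities.** Let $\Lambda$ be the density of $e'-e$, where $e'$ is uniform on $[-\beta,\beta]$ and $e$ is the truncated noise. It is supported on $[-\sigma,\sigma]$. Given $\mathbf x$, step 2 accepts with probability $2\beta\sum_j\Lambda(t(\mathbf x)-j-c)$.

For $\|\mathbf x\|_2\le\sqrt n$ and $|s|\le a$, we have
$$(1+s)^n\,\Gamma((1+s)\mathbf x)=(1\pm O(1/n))\,\Gamma(\mathbf x).\tag{5}$$
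So on this ball, $\nu_\pm(\mathbf x)=(1\pm O(1/n))\,\Gamma(\mathbf x)\,F_\pm(t(\mathbf x))$, where
$$F_\pm(t)=\frac1{|\Sigma_\pm|}\int_{\Sigma_\pm}\sum_j\Lambda\big((1+s)t-j-c_\pm\big)\,ds,\qquad c_+=0,\quad c_-=\xi.$$

**Supports.** On the support of $\nu_\pm$ we have $|t|\le2n$, and $t$ is within $2\sigma$ of a *center* $(j+c_\pm)/(1+s)$ with $s\in\Sigma_\pm$. In particular, $|t-j|\le1/4$.

A center of $\nu_+$ lies in $I_j$. A center of $\nu_-$ is the point $j/(1+s)\in I_j$ shifted to the right by an amount in $[\xi/2,2\xi]$. We claim that it has one of two types:

- *outer:* $|j|\le J_1$ and the center is at least $r_j+\theta$;
- *inner:* the center lies in $I_j$, at distance at least $\theta$ from both endpoints.

For $j=0$, the center is at least $\xi/2\ge\theta$, so it is outer. For $0<|j|\le J_1$, the claim follows from the definition of $\Sigma_-$. For $|j|>J_1$, the point $j/(1+s)$ is at distance at least $|j|\rho a/2\ge4\xi$ from both endpoints, so the center is inner.

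Points near a center of $\nu_+$ or an inner center satisfy $t\le r_j+\theta/4$, so $f=+1$ there. Points near an outer center satisfy $t\ge r_j+3\theta/4$, so $f=-1$ there. This proves (a) and the first half of (b).

If $|j|\le J_0$, then $I_j$ has length at most $3aJ_0<\xi/2$, so the center is outer. Under $\nu_-$, an index $j\ne0$ has probability at most $n^{-1/2}\exp(-\pi(|j|-1)^2/(4n))$. For large $C_\rho$, these probabilities sum to at most $\rho$ over $|j|>J_0$. This completes (b).

**Density ratio.** Suppose that $f(\mathbf x)=+1$ and $\nu_-(\mathbf x)>0$. Then $t$ is near an inner center. So it lies in some $I_j$ with $j\neq0$, at distance at least $\theta-2\sigma\ge2\sigma$ from both endpoints. The two numbers $(1\pm a)t-j$ therefore have opposite signs and magnitude at least $\sigma$. As $s$ ranges over $\Sigma_+$, the argument $(1+s)t-j$ covers the whole support of $\Lambda$, which gives
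$$F_+(t)\ge\frac1{2a|t|}.$$
On the other hand, $(1+s)t$ ranges over an interval of length $2a|t|\le1$, and the periodization of $\Lambda$ has integral 1 over a period. Hence
$$F_-(t)\le\frac1{|\Sigma_-|\,|t|}.$$
By (3), $\nu_-/\nu_+\le(1+O(1/n))/(1-2\rho)\le1+3\rho$. ∎

### 3.2 The Reduction

*Proof of Theorem 3.2.* Generate an example as follows.

1. Draw a sign $b$ with $\Pr[b=-1]=\alpha$.
2. If $b=+1$, draw $\mathbf x$ from $\mathrm{Sample}(\Sigma_+,0)$. Otherwise, draw it from $\mathrm{Sample}(\Sigma_-,\xi)$.
3. Obtain $y$ by flipping $b$ with probability $\eta_+$ if $b=+1$, and with probability $\eta_-$ if $b=-1$.
4. Output $(\Phi(\mathbf x/\sqrt n),y)$, using an arbitrary point if $\|\mathbf x\|_2>\sqrt n$.

Here $\Phi$ is the map of Lemma 2.6 with $m=n$, $k=2(2J_1+1)$ and $L=n^3$. Hence $d=n^{O(\sqrt n)}$.

Run the learner on these examples. Estimate $\Pr[h\ne b]$ from $n$ fresh examples, which is possible because the reduction knows $b$. Declare "planted" if the estimate is below $\alpha^*-\rho$. Otherwise, or if a time bound is exceeded, declare "null".

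**Planted case.** Since $T(d)=2^{o(n)}$, we may replace the two samplers by $\nu_+$ and $\nu_-$ at a total cost of $o(1)$ in probability. We check that the resulting instance, with target $f$, matches the profile.

Where $f=-1$, Lemma 3.3(b) forces $b=-1$, so the noise rate is $\eta_-$. Where $f=+1$, Lemma 3.3(c) gives $\Pr[b=-1\mid\mathbf x]\le\alpha(1+3\rho)$. The noise rate there is
$$\eta_++\Delta\Pr[b=-1\mid\mathbf x]\in[\eta_+,\ p+3\rho].$$
Lemma 3.3(b) also gives $\Pr[b\ne f]\le\rho$. So $\mathrm{OPT}$ is within $\rho$ of $(1-\alpha)\eta_++\alpha\eta_-$.

By Lemmas 3.3(a) and 2.6, the learner therefore receives a $\rho$-matching majority instance. With probability at least $2/3-o(1)$,
$$\Pr[h\ne b]\le\mathrm{dis}(h)+\rho\le\alpha^*-2\rho,$$
and we declare "planted".

**Null case.** Acceptance is now independent of $\mathbf x$. By (5), both samplers are within total variation $O(1/n)$ of $\Gamma$. So every hypothesis has $\Pr[h\ne b]\ge\alpha^*-O(1/n)$ on a fresh example, and we declare "planted" with probability $o(1)$.

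Each example uses $O(n^4)$ input pairs in expectation. Stopping after $\mathrm{poly}(d)\cdot T(d)$ steps therefore changes these probabilities by $o(1)$. ∎

Taking $T$ polynomial and applying Claim 2.2 proves part 3 of Theorem 1.2.

## 4 Conclusions

For halfspaces with Massart noise, the best target error that an efficient algorithm can guarantee is $\min\{\eta/(1-\eta),1/2\}$. This holds unconditionally for SQ algorithms, and for all algorithms under a lattice assumption. The algorithm of [DGT19] attains this value for $\eta<1/3$. Above $1/3$, tossing a coin is optimal. An inverse-polynomial margin and unit weights do not change the answer, and for SQ algorithms neither does knowledge of the marginal.

Three questions remain open. First, our bounds for halfspaces are quasi-polynomial, and we do not know whether weak learning above $1/3$ requires time $2^{d^{\Omega(1)}}$. Second, the marginal in Section 3 depends on the secret, and it would be interesting to prove cryptographic hardness for a known marginal. Third, our targets are majorities, so the optimal target error for disjunctions, the class in Sloan's original question, is still undetermined.
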